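\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\Pr{\mathbf{Pr}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{FREE}}}
\newcommand{\xs}{\mathbf{x}_{\mathrm{INIT}}}
\newcommand{\xg}{\mathbf{x}_{\mathrm{GOAL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Monte-Carlo Path Planning without an Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling-based planners find a feasible robot path with a failure probability that decays exponentially. Their guarantees on path length are weaker. The known finite-sample bounds return $1+\eta$ times the length $c_\delta$ of the shortest path with clearance $\delta$, and use on the order of $(\eta\delta)^{-d}$ samples in dimension $d$. We show that the factor $1+\eta$ can be removed. For a variant of Monte-Carlo Path Planning (MCPP) with straight shortcuts, the probability that the returned path is longer than $c_\delta$ after $n$ simulations is at most $ae^{-bn}$, with explicit constants and for any tree policy. The exponent $b$ is the volume of a ball of radius $\delta$ divided by $O(d^{3/2})$. It is optimal up to a factor $O(d^2)$, even if only a feasible path is required. As consequences, we obtain roadmaps of size $O_d(\delta^{-d})$ that are complete for all approximation factors at once, and a guarantee for partially observable problems in which obstacles are sensed only by contact.
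\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ path} planner has to bring a robot to its goal without collisions, and preferably along a short route. When the robot has many degrees of freedom (DOF), the usual approach is to sample configurations and connect them. The basic theoretical question is how many samples are needed before the resulting path is as good as the best path that keeps a safety distance $\delta$ from the obstacles.

Dam, Chalvatzaki, Peters and Pajarinen~\cite{dam} study this question for MCPP, a planner built on Monte-Carlo tree search (MCTS). Their main theorem bounds the probability of missing the optimal path after $n$ simulations by $ae^{-bf(n)n}$. Here $a$ and $b$ are unspecified, and $f(n)$ is the probability that the search selects the best action. In the proof, the optimal path counts as found once the tree passes through a chain of balls of radius $\delta$ around it. This event does not make the length optimal. Analyses that do control length shrink the balls to radius about $\eta\delta$ and lose a factor $1+\eta$~\cite{tsao,dayan,panasoff}. The probability of hitting such a ball is smaller by a factor $\eta^d$, so these bounds say nothing at $\eta=0$.

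This work proves exponential convergence with $\eta=0$. We place waypoints only where the optimal path has bent by a prescribed amount. The length saved by cutting across each bend then pays for the sampling error of the waypoints. Each waypoint may lie anywhere in a set that fills a fraction of order $d^{-3/2}$ of the ball of radius $\delta$. For a 7-DOF arm this fraction is about $10^{-2}$, while the balls used for a $10\%$ approximation fill about $10^{-7}$.

We make three contributions:
\begin{itemize}
\item we prove that MCPP with shortcuts returns a path no longer than the best $\delta$-clear path, except with probability $ae^{-bn}$, where $a$ and $b$ are explicit and independent of the tree policy (Theorem~\ref{thm:main});
\item we prove that the exponent is optimal up to a factor $O(d^2)$, and give a corresponding lower bound on the number of nodes for adaptive planners (Theorem~\ref{thm:lower});
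\item we remove the approximation factor from the sample complexity of deterministic roadmaps (Corollary~\ref{cor:det}), and apply this to planning among unknown obstacles (Theorem~\ref{thm:pomdp}).
\end{itemize}

\section{Related work}
Exponential decay of the probability of finding no feasible path is known for probabilistic roadmaps (PRMs)~\cite{kavraki} and rapidly exploring random trees (RRTs)~\cite{kleinbort}. We reuse the comparison with a binomial variable that appears in~\cite{kleinbort,dam}. Karaman and Frazzoli~\cite{karaman} introduced the asymptotically optimal planners PRM$^*$ and RRT$^*$. Janson et al.~\cite{fmt} proved a polynomial convergence rate in the absence of obstacles.

Finite-sample bounds relative to the best $\delta$-clear path were given by Dobson et al.~\cite{dobson} for random samples and by Janson et al.~\cite{janson} for deterministic ones. Tsao et al.~\cite{tsao} call a sample set with a connection radius \emph{$(\delta,\eta)$-complete} if its roadmap always contains a path within a factor $1+\eta$ of that benchmark. For fixed $d$ and $\eta\le1$, they show that $\Omega(\delta^{-d})$ samples are necessary and that $O((\eta\delta)^{-d})$ suffice. Dayan et al.~\cite{dayan} and Panasoff and Solovey~\cite{panasoff} reduce the constants by covering the space more efficiently, at the same covering radius $\eta\delta/\sqrt{1+\eta^2}$. To our knowledge these are the best previous bounds for our problem. More recently, Coumar et al.~\cite{coumar} bound the probability of missing a homotopy class and obtain cost convergence from shrinking balls. Deshpande and How~\cite{deshpande} treat differentially flat systems, with a cost error proportional to the dispersion.

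For MCTS, Schramm and Boularias~\cite{schramm} relate tree search to the Voronoi bias of RRT and prove non-asymptotic exploration bounds. Long straight edges are familiar from any-angle search~\cite{theta} and fully connected planners~\cite{fcit}. Mixing uniform and heuristic samples is also standard; see, e.g.,~\cite{coumar}. We do not claim these algorithmic ingredients as new. Our contribution is the analysis, which shows that a fixed sampling resolution already gives the benchmark length.

\section{Background}
\noindent\textbf{Markov Decision Process.} We view path planning as a deterministic Markov decision process (MDP). A state is a configuration. An action is a straight motion of length at most $\epsilon$, and its cost is its length. A longer segment is executed as a sequence of collinear actions at the same total cost.

\noindent\textbf{Partially Observable MDP.} In the partially observable MDP (POMDP), the obstacles are a hidden, static part of the state.

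\noindent\textbf{Monte-Carlo Tree Search.} One simulation of MCTS selects a node, expands it, evaluates the result by a rollout, and backs up values. MCPP expands a node with uniform samples from its $\epsilon$-ball and uses the distance to the goal as the rollout value. Its tree policy is UCT~\cite{uct}, Power-UCT or TENTS; see~\cite{dam}.

\section{Problem formulation}
Let $\X=[0,1]^d$ with $d\ge2$, let the free space $\Xf\subseteq\X$ be closed, and let $\xs\ne\xg$ be points of $\Xf$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. A path $\tau$ is \emph{$\delta$-clear} if $B(\tau(s),\delta)\subseteq\Xf$ for all $s$. Let $c_\delta$ be the least length of a $\delta$-clear path from $\xs$ to $\xg$. When finite, it is attained, by compactness.

Let $\omega_d$ be the volume of the unit ball, and put
\[
V_\delta=\omega_d\delta^d,\qquad \kappa=\frac{1}{3(d+6)\sqrt d}.
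\]
We use the standard estimates
\begin{equation}\label{eq:omega}
\sqrt{\frac d{2\pi}}\le\frac{\omega_{d-1}}{\omega_d}\le\sqrt{\frac{d+1}{2\pi}}\le\frac{\sqrt d}2 .
\end{equation}

\noindent\textit{\underline{Fully observable problem.}} The planner can test whether points and segments are free before the robot moves.

\noindent\textit{\underline{Partially observable problem.}} The robot knows its configuration and the goal, and learns about obstacles only while moving.

\section{Monte-Carlo path planning with shortcuts}
MCPP has to be changed before it can attain the length $c_\delta$. Suppose that the segment from $\xs$ to $\xg$ is $\delta$-clear and longer than $2\epsilon$. Every solution made of sampled steps has an intermediate node, and almost surely no sampled node lies on the segment. The solution is therefore longer than $c_\delta$ for every $n$. We call the modified planner S-MCPP.

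\subsection{Fully observable environment}
S-MCPP stores a set of free nodes, initially $\{\xs\}$. Every free segment between two nodes is an \emph{edge}. The search tree is a shortest-path tree of the nodes connected to $\xs$. The parameters are the radius $\epsilon$ and an exploration rate $\theta\in(0,1]$. Simulation $j$ proposes one point, as follows.

\noindent\textit{\underline{Selection.}} Independently of the past, with probability $\theta$, draw $Y_j$ uniformly from $\X$. If a point is drawn and lies within $\epsilon$ of a tree node, select the nearest tree node and propose $Y_j$. Otherwise, an arbitrary tree policy selects a node and proposes a point of its $\epsilon$-ball.

\noindent\textit{\underline{Expansion.}} If the proposal is free, store it with all its edges.

\noindent\textit{\underline{Simulation.}} A rollout follows an edge until the goal becomes visible, and then moves straight to the goal. It fails if no point of the edge sees the goal. Rollouts are run along new edges in both directions. The direct segment from $\xs$ to $\xg$ is tested at the start.

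\noindent\textit{\underline{Backup.}} Update the shortest-path tree and the statistics of the tree policy.

The planner returns the shortest path that consists of edges followed by one rollout. Let $C_n$ be its length after $n$ simulations, with $C_n=\infty$ if there is none.

\subsection{Partially observable environment}\label{sec:po}
Here we use a fixed node set and test edges lazily, as in Lazy PRM~\cite{lazy}. Initially all segments between nodes, including $\xs$ and $\xg$, are presumed free. The robot follows a shortest presumed-free path to the goal. On contact, it returns to the last node, deletes the blocked segment, and replans. An \emph{episode} starts at $\xs$ and ends at $\xg$. Deletions are kept between episodes.

\subsection{Theoretical analysis}
We first prove the convergence rate and its near-optimality in the MDP, and then turn to the POMDP.

\subsubsection{MDP}
The only requirement on the environment is the following.

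\begin{assumption}\label{as:clear}
There is a $\delta$-clear path of finite length from $\xs$ to $\xg$, where $\delta>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:clear} hold and let $\epsilon\ge2\delta$. For every tree policy and every $n\ge1$, S-MCPP satisfies
\[
\Pr(C_n>c_\delta)\le ae^{-bn},\qquad b=\frac{\theta\,V_\delta}{6(d+6)\sqrt d},
\]
with $a=2^{(\sqrt d+2)c_\delta/\delta}$. If $\epsilon\ge\sqrt d$, the bound also holds with $a=2c_\delta/(\kappa\delta)$.
\end{theorem}

If $\epsilon<2\delta$, the theorem applies with clearance $\epsilon/2$, and $c_{\epsilon/2}\le c_\delta$.

The proof rests on three geometric lemmas, which hold for any curve $\tau:[0,L]\to\mathbb R^d$ parametrized by arc length. Set
\[
\alpha=\frac{2\delta^2}{d+4},\qquad R^2=\delta^2-2\alpha,\qquad E=2R^2+2\alpha,
\]
so that $\alpha/R^2=2/d$ and $E\ge\delta^2$. We measure the bending of $\tau$ between two times by
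\[
f(s,t)=(s-t)^2-|\tau(s)-\tau(t)|^2\ge0 .
\]
Put $s_0=0$. Let $s_i$ be the first $s>s_{i-1}$ with $f(s_{i-1},s)=E$, or $L$ if there is none, and stop when $s_m=L$. Write
\begin{gather*}
\lambda_i=s_i-s_{i-1},\qquad f_i=f(s_{i-1},s_i),\\
y_i=\tau(s_i),\qquad p_i=(y_i-y_{i-1})/\lambda_i .
\end{gather*}
Then $f_m\le E$. For $i<m$ we have $f_i=E$ and $\lambda_i\ge\delta$, so $m-1\le L/\delta$. For any $s\in[0,L]$, with $u=(s-s_{i-1})/\lambda_i$, define
\begin{align*}
w_i(s)&=\tau(s)-y_{i-1}-(s-s_{i-1})p_i,\\
g_i(s)&=(1-u)f(s_{i-1},s)+uf(s,s_i).
\end{align*}

To track length and clearance together, we use the quadratic form $J(t,\ell,x)=|x|^2-t\ell$ on $\mathbb R\times\mathbb R\times\mathbb R^d$. We call $t$ the time and $x$ the position. Lift the curve to $T(s)=(s,s,\tau(s))$, so that $J(T(s)-T(t))=-f(s,t)$. Like every quadratic form, $J$ satisfies, for all real $k$,
\begin{multline}\label{eq:quad}
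J((1-k)Z+kZ')=(1-k)J(Z)+kJ(Z')\\-k(1-k)J(Z'-Z).
\end{multline}
Taking $k=u$, $Z=T(s_{i-1})-T(s)$ and $Z'=T(s_i)-T(s)$ gives
\begin{equation}\label{eq:g}
g_i(s)=u(1-u)f_i-|w_i(s)|^2\qquad(0\le s\le L).
\end{equation}

The first lemma shows that the sampling errors that interact only weakly with a piece of the curve fill a large ellipsoid. For a symmetric matrix $Q$ we write $Q(e)=e^\top Qe$.

\begin{lemma}\label{lem:ell}
For $1\le i\le m$ there is a matrix $Q_i\succeq I$ with $\det Q_i\le(d+6)/4$ such that, for all $e\in\mathbb R^d$ and $s\in[s_{i-1},s_i]$,
\[
|e|^2-2\ip{e}{w_i(s)}\le Q_i(e)+\alpha+\tfrac12g_i(s).
\]
\end{lemma}
\begin{proof}
Let $M=\lambda_i\int_{s_{i-1}}^{s_i}(\tau'-p_i)(\tau'-p_i)^\top dr$. Its trace is $\lambda_i^2(1-|p_i|^2)=f_i$. Since $\tau'-p_i$ has mean zero on this interval,
\[
w_i(s)=\int_{s_{i-1}}^{s_i}(\mathbf 1_{r\le s}-u)(\tau'(r)-p_i)\,dr .
\]
By Cauchy--Schwarz, $\ip{\xi}{w_i(s)}^2\le u(1-u)M(\xi)$ for all $\xi$.

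Put $D=f_i+8\alpha$, $N=M/D$ and $W=(I-N)^{-1}$. For a unit vector $\xi$,
\begin{multline*}
\ip{\xi}{2e-w_i(s)}\le\sqrt{1-N(\xi)}\sqrt{4W(e)}\\+\sqrt{N(\xi)}\sqrt{u(1-u)D}.
\end{multline*}
A second use of Cauchy--Schwarz gives
\[
|2e-w_i(s)|^2\le4W(e)+u(1-u)D .
\]
By \eqref{eq:g} and $u(1-u)\le1/4$, it follows that
\[
4|e|^2-4\ip e{w_i(s)}\le4W(e)+g_i(s)+2\alpha .
\]
This is the claimed inequality for $Q_i=2W-I\succeq I$.

The eigenvalues $\nu_j\ge0$ of $N$ sum to $f_i/D<1$. For $x,y\ge0$ with $x+y<1$ we have $\frac{1+x}{1-x}\cdot\frac{1+y}{1-y}\le\frac{1+x+y}{1-x-y}$. Hence
\[
\det Q_i=\prod_j\frac{1+\nu_j}{1-\nu_j}\le\frac{D+f_i}{D-f_i}\le1+\frac E{4\alpha}=\frac{d+6}4 .\qedhere
\]
\end{proof}

For $1\le i<m$ and $e'$ with $Q_i(e')\le R^2$, define the \emph{target} $A_i(e')$ as the set of all $e$ with
\begin{gather*}
Q_i(e)\le R^2,\qquad Q_{i+1}(e)\le R^2,\\
|e'^\top Q_ie|\le\alpha,\qquad \ip{p_{i+1}-p_i}{e}\ge0 .
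\end{gather*}
These are the errors that we allow at waypoint $i$ when the previous error is $e'$. Note that $A_i(e')\subseteq B(0,\delta)$.

\begin{lemma}\label{lem:vol}
Every target has volume at least $\kappa V_\delta$.
\end{lemma}
\begin{proof}
Let $F=Q_{i+1}-I\succeq0$ and $H=Q_i+F$. Then $H\succeq Q_i$, $H\succeq Q_{i+1}$, and
\begin{align*}
\det H&=\det Q_i\,\det(I+F^{1/2}Q_i^{-1}F^{1/2})\\
&\le\det Q_i\,\det Q_{i+1}.
\end{align*}
So the ellipsoid $\{H(e)\le R^2\}$ meets the first two conditions, and its volume is at least
\[
\frac{4\,\omega_dR^d}{d+6}=\frac{4\,V_\delta}{d+6}\Big(1+\frac4d\Big)^{-d/2}\ge\frac{4\exp(-2)}{d+6}V_\delta .
\]
On this ellipsoid the linear function $e\mapsto e'^\top Q_ie$ is bounded by $R^2$ in absolute value. The third condition therefore keeps a fraction at least $\Pr(|U_1|\le2/d)$, where $U$ is uniform in the unit ball. This probability is $1$ for $d=2$. For $d\ge3$, Bernoulli's inequality and \eqref{eq:omega} bound it below by
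\[
\sqrt{\frac d{2\pi}}\int_{-2/d}^{2/d}\Big(1-\frac{d-1}2x^2\Big)dx\ge\frac{4}{\sqrt{2\pi d}}\cdot\frac{23}{27}.
\]
In both cases it is at least $4/(3\sqrt d)$. The remaining set is symmetric about $0$, so the fourth condition keeps at least half of it. Finally, $\frac83\exp(-2)>\frac13$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $e_0=0$, let $e_i\in A_i(e_{i-1})$ for $1\le i<m$, and put $v_i=y_i+e_i$. If $m\ge2$, there is a point $q\in[v_{m-2},v_{m-1}]$ such that the polygon $v_0,\dots,v_{m-2},q,\tau(L)$ stays within distance $\delta$ of $\tau$ and has length at most $L$. If $m=1$, the segment $[\tau(0),\tau(L)]$ has these properties.
\end{lemma}
\begin{proof}
Set $e_m=0$ and $v_m=\tau(L)$. For $1\le i\le m$, lift the ends of the $i$th segment to
\begin{align*}
P_i&=(s_{i-1},\;s_{i-1}+2\ip{p_i}{e_{i-1}},\;v_{i-1}),\\
P_i'&=(s_i,\;s_i+2\ip{p_i}{e_i},\;v_i),
\end{align*}
and let $Z_i(k)=(1-k)P_i+kP_i'$ for $k\in[0,1]$. Expanding $J$ gives, for all $s\in[0,L]$,
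\begin{align}
J(P_i'-P_i)&=|e_i-e_{i-1}|^2-f_i,\label{eq:edge}\\
J(P_i-T(s))&=|e_{i-1}|^2-2\ip{e_{i-1}}{w_i(s)}\notag\\&\qquad-f(s_{i-1},s),\label{eq:left}\\
J(P_i'-T(s))&=|e_i|^2-2\ip{e_i}{w_i(s)}-f(s,s_i).\label{eq:right}
\end{align}
The target conditions imply
\begin{equation}\label{eq:pm}
|e_i\pm e_{i-1}|^2\le Q_i(e_i\pm e_{i-1})\le E .
\end{equation}

\emph{Step 1: clearance.} Let $s\in[s_{i-1},s_i]$ and $u=(s-s_{i-1})/\lambda_i$. We claim that
\begin{equation}\label{eq:tube}
J(Z_i(k)-T(s))\le\delta^2\qquad\text{if }k\le u\le2k .
\end{equation}
Put $\bar e=(1-k)e_{i-1}+ke_i$. By \eqref{eq:quad} and \eqref{eq:edge}--\eqref{eq:right}, the left side equals
\begin{multline*}
|\bar e|^2-2\ip{\bar e}{w_i(s)}+k(1-k)f_i\\-\big[(1-k)f(s_{i-1},s)+kf(s,s_i)\big].
\end{multline*}
Since $1-k\ge1-u$ and $k\ge u/2$, the bracket is at least $g_i(s)/2$. By Lemma~\ref{lem:ell}, the expression is thus at most $Q_i(\bar e)+k(1-k)E+\alpha$. The target conditions give
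\[
Q_i(\bar e)\le R^2-2k(1-k)(R^2-\alpha).
\]
The total is at most $R^2+4k(1-k)\alpha+\alpha\le\delta^2$, proving \eqref{eq:tube}.

For two points with equal time, $J$ of their difference is the squared distance between their positions. So the case $u=k$ shows that every segment $[v_{i-1},v_i]$, $1\le i\le m$, stays within $\delta$ of $\tau$. This settles $m=1$. Assume from now on that $m\ge2$.

\emph{Step 2: length.} Let $\beta(t,\ell,x)=(t+\ell)/2$. If $t>0$ and $J(t,\ell,x)\le0$, then $\ell\ge0$ and
\begin{equation}\label{eq:amgm}
|x|\le\sqrt{t\ell}\le\beta(t,\ell,x).
\end{equation}
For $i<m$ we have $f_i=E$, so $J(P_i'-P_i)\le0$ by \eqref{eq:edge} and \eqref{eq:pm}. Hence $|v_i-v_{i-1}|\le\beta(P_i')-\beta(P_i)$. Moreover, $\beta(P_1)=0$ and
\[
\beta(P_{i+1})-\beta(P_i')=\ip{p_{i+1}-p_i}{e_i}\ge0 .
\]
Write $Z(k)=Z_{m-1}(k)$, and let $q(k)$ be its position. Summing these inequalities shows that the polygon $v_0,\dots,v_{m-2},q(k)$ has length at most $\beta(Z(k))$. Define
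\[
\Phi(k)=J(T(L)-Z(k)).
\]
If $\Phi(k)\le0$, then by \eqref{eq:amgm} the polygon extended to $\tau(L)$ has length at most $\beta(T(L))=L$. If $\Phi(1)\le0$, we take $q=v_{m-1}$ and are done by Step~1.

\emph{Step 3: the last turn.} Suppose that $\Phi(1)>0$. This can happen because the last piece of $\tau$ may bend too little to pay for the error $e_{m-1}$. We will turn toward the goal earlier. Write $e'=e_{m-2}$ and $e=e_{m-1}$, and let $s\in[s_{m-1},L]$.

Put $\nu=(s-s_{m-1})/\lambda_{m-1}$ and $w=w_{m-1}(s)$. If $\nu>0$, then \eqref{eq:g} with $u=1+\nu$, together with $f\ge0$, gives
\[
f(s_{m-2},s)\ge\frac{|w|^2}\nu+(1+\nu)E\ge2\sqrt E\,|w|+E .
\]
The outer inequality also holds for $\nu=0$, where $w=0$. As $|e'|\le\sqrt E$, \eqref{eq:left} yields $J(P_{m-1}-T(s))\le|e'|^2-E$.

The points $P_{m-1}'$ and $P_m$ differ only in the second coordinate, which is at least as large for $P_m$. Their time is $s_{m-1}\le s$, so $J(P'_{m-1}-T(s))\le J(P_m-T(s))$. With \eqref{eq:quad} we obtain, for $s\ge s_{m-1}$,
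\begin{multline}\label{eq:late}
J(Z(k)-T(s))\le(1-k)(|e'|^2-E)\\+kJ(P_m-T(s))+k(1-k)(E-|e-e'|^2).
\end{multline}
Now $J(P_m-T(L))=|e|^2-f_m\le|e|^2$. Therefore \eqref{eq:late} and \eqref{eq:pm} give
\[
\Phi(1/2)\le\tfrac14(|e+e'|^2-E)\le0 .
\]
Fix $k\in[1/2,1)$ with $\Phi(k)=0$, and let $q=q(k)$. The length bound holds by Step~2.

It remains to check the segment $[q,\tau(L)]$. Let $t$ be the time of $Z(k)$. For $s\in[t,L]$ put $\phi=(L-s)/(L-t)$ and $x(s)=\phi q+(1-\phi)\tau(L)$. The point $\phi Z(k)+(1-\phi)T(L)$ has time $s$ and position $x(s)$. By \eqref{eq:quad} and $\Phi(k)=0$,
\begin{equation}\label{eq:final}
|x(s)-\tau(s)|^2=\phi J(Z(k)-T(s))-(1-\phi)f(s,L).
\end{equation}
If $s\le s_{m-1}$, then \eqref{eq:tube} applies with $i=m-1$, because $k\le u\le1\le2k$. So \eqref{eq:final} is at most $\delta^2$.

If $s\ge s_{m-1}$, let $u=(s-s_{m-1})/\lambda_m$. By \eqref{eq:left} and Lemma~\ref{lem:ell},
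\begin{align*}
J(P_m-T(s))&\le R^2+\alpha+\tfrac12g_m(s)-f(s_{m-1},s)\\
&\le\delta^2+uf(s,L).
\end{align*}
The other two terms of \eqref{eq:late} sum to at most $(1-k)\delta^2$. Hence $J(Z(k)-T(s))\le\delta^2+uf(s,L)$. Since $1-\phi=(s-t)/(L-t)\ge u$, \eqref{eq:final} is again at most $\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be a shortest $\delta$-clear path, so $L=c_\delta$, and put $\rho=\theta\kappa V_\delta=2b$. If $m=1$, the direct segment is free and there is nothing to prove. Otherwise it suffices that the planner stores points $v_1,\dots,v_{m-1}$ as in Lemma~\ref{lem:path}. Indeed, the segments $[v_{i-1},v_i]$ with $i<m$ are then edges, by Step~1. The rollout from $v_{m-2}$ toward $v_{m-1}$ turns at $q$ or earlier, so $C_n\le L$ by the triangle inequality.

Suppose that a ball $B(\tau(r),\delta)$ contains a tree node. Any draw in this ball lies within $2\delta\le\epsilon$ of that node and is visible from it, so the draw joins the tree.

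Let $0=r_0<r_1<\cdots$ list the times $s_0,\dots,s_{m-1}$ and all multiples of $\delta/\sqrt d$ in $[0,s_{m-1}]$. For $j=1,2,\dots$ in turn, we wait for a draw in
\[
B(\tau(r_{j-1}),\delta)\cap B(\tau(r_j),\delta).
\]
If $r_j=s_i$, we then also wait for a draw in $y_i+A_i(e_{i-1})$, which defines $v_i$ and $e_i$. By induction, all these draws join the tree. The number of stages is $K\le(\sqrt d+2)L/\delta$.

Each intersection has volume at least $V_\delta-\omega_{d-1}\delta^{d}/\sqrt d\ge V_\delta/2$, by \eqref{eq:omega}. Together with Lemma~\ref{lem:vol}, this shows that each simulation completes the current stage with conditional probability at least $\rho$. Hence, for a binomial variable $X$ with parameters $n$ and $\rho$,
\begin{align*}
\Pr(C_n>L)&\le\Pr(X<K)\le2^K\,\mathbf E[2^{-X}]\\
&=2^K(1-\rho/2)^n\le2^Ke^{-bn}.
\end{align*}

Now let $\epsilon\ge\sqrt d$, so that every free draw is stored, whatever the order of the draws. If no sequence $v_1,\dots,v_{m-1}$ can be chosen, one of two things happens. Either no draw lies in $y_1+A_1(0)$, which has probability at most $(1-\rho)^n$. Or, for some $2\le i<m$ and $j\le n$, the draw $Y_j$ satisfies $Q_i(Y_j-y_{i-1})\le R^2$ and no other draw lies in $y_i+A_i(Y_j-y_{i-1})$. By independence, each pair $(i,j)$ contributes at most $\theta V_\delta(1-\rho)^{n-1}$. Thus
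\[
\Pr(C_n>L)\le\frac{L}{\kappa\delta}(1+n\rho)(1-\rho)^{n-1}\le\frac{2L}{\kappa\delta}e^{-bn},
\]
where we used $(1+x)e^{-x/2}\le5/4$ and $\rho\le\kappa<1/30$.
\end{proof}

\begin{remark}
Finitely many segment tests suffice for the rollouts. Suppose that visibility of the goal is tested only at points spaced at most $h<\delta$ apart along each edge, including its ends. Apply the proof to the same $\tau$ with $\delta-h$ in place of $\delta$, and move $q$ back to the preceding test point. This does not lengthen the path, and it moves the last segment by at most $h$. So the theorem holds with the same $c_\delta$ and with $\delta-h$ in place of $\delta$ elsewhere in $a$ and $b$. For $h\le\delta/d$, the exponent drops by a factor of at most $4$.
\end{remark}

For $\epsilon\ge\sqrt d$ the planner needs no knowledge of $\delta$, so the clearance can shrink with $n$.

\begin{corollary}\label{cor:rate}
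Let Assumption~\ref{as:clear} hold, let $\epsilon\ge\sqrt d$, and put $\delta_n=(6\log n/(\theta\kappa\omega_dn))^{1/d}$. Almost surely, $C_n\le c_{\delta_n}$ for all large $n$.
\end{corollary}
\begin{proof}
For large $n$ we have $c_{\delta_n}\le c_\delta$. Theorem~\ref{thm:main} then gives $\Pr(C_n>c_{\delta_n})=O(n^{1/d-3})$, which is summable. Apply the Borel--Cantelli lemma.
\end{proof}

Suppose, for example, that $c_r\le c^*+O(r)$ as $r\to0$, where $c^*$ is the length of the shortest free path. Then $C_n-c^*=O((\log n/n)^{1/d})$. A bound of the form $(1+\eta)c_r$ at covering radius $\eta r$ yields only the square root of this rate.

\begin{corollary}\label{cor:det}
For $0<\delta\le1/2$ there is a set $S_\delta\subset\X$ of $O(d^5/V_\delta)$ points, with an absolute implied constant, such that for every problem satisfying Assumption~\ref{as:clear}:
\begin{enumerate}
\item[(i)] edges on $S_\delta\cup\{\xs\}$ followed by one rollout give a path of length at most $c_\delta$;
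\item[(ii)] some free polygon from $\xs$ to $\xg$, with all intermediate vertices in $S_{\delta/3}$, has length at most $c_\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the net theorem~\cite{hw,behw}: for a probability measure, a class of sets of VC dimension $D$, and $0<\zeta\le1$, some $O((D/\zeta)\log(2/\zeta))$ points meet every member of measure at least $\zeta$. Balls and translated targets are defined by at most five quadratic inequalities. Such sets have VC dimension $O(d^2)$.

Divide $\X$ into cubes of side $1/\lceil1/(d\delta)\rceil$. Enlarge each cube by $\delta$ on all sides and intersect it with $\X$. Every ball of radius $\delta$ in $\X$ lies in one of the resulting boxes; discard the boxes that contain no such ball. The total volume of the boxes is at most $(1+4/d)^d\le\exp(4)$, and each has volume at most $((d+2)\delta)^d$. In each box $C$, apply the net theorem to the uniform measure with $\zeta=\kappa V_\delta/\vol(C)$. Here $\log(2/\zeta)=O(d\log d)$. The union $S_\delta$ of the nets has $O(d^3\log d/(\kappa V_\delta))=O(d^5/V_\delta)$ points. It meets every ball of radius $\delta$ in $\X$, and every translated target of a $\delta$-clear path. Lemma~\ref{lem:path} now gives (i).

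For (ii), put $r=\delta/3$. Apply Lemma~\ref{lem:path}, with $r$ in place of $\delta$ and with waypoints from $S_r$, to a shortest $\delta$-clear path. The resulting polygon is $2r$-clear, and only its vertex $q$ may need replacing. Let $v$ and $v'=\xg$ be the neighbors of $q$. We may assume that $\lambda=|q-v|$ and $\mu=|q-v'|$ are positive. Put $z=(\mu v+\lambda v')/(\lambda+\mu)$. For every $x$, Cauchy--Schwarz gives
\begin{align*}
(|x-v|+|x-v'|)^2&\le(\lambda+\mu)\Big(\frac{|x-v|^2}\lambda+\frac{|x-v'|^2}\mu\Big)\\
&=|v-v'|^2+\frac{(\lambda+\mu)^2}{\lambda\mu}|x-z|^2,
\end{align*}
with equality at $x=q$. So replacing $q$ by any point of $B(q,2r)\cap B(z,|q-z|)$ keeps the polygon free and does not lengthen it. If $|q-z|\le2r$, take the point $z$, which removes the vertex. Otherwise the intersection contains the ball of radius $r$ centered on $[q,z]$ at distance $r$ from $q$, and this ball meets $S_r$.
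\end{proof}

By (ii), an ordinary PRM on $S_{\delta/3}$ with connection radius $\sqrt d$ is $(\delta,\eta)$-complete for all $\eta>0$ at once. With the lower bound of~\cite{tsao}, the least size of a complete sample set is therefore $\Theta_d(\delta^{-d})$ as $\delta\to0$, uniformly in $\eta$, when the connection radius is unrestricted.

We next show that Theorem~\ref{thm:main} is close to the best possible. Call a planner \emph{sampling-based} if it proposes points one at a time, possibly adaptively and at random, and returns edges followed by a rollout. It may learn which proposals are free, which segments between nodes are free, and the outcomes of rollouts, but nothing else about the obstacles.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1/(14d)$. There is a distribution over problems satisfying Assumption~\ref{as:clear} with the following properties.
\begin{enumerate}
\item[(i)] On each of these problems, S-MCPP with $\theta=1$ and $\epsilon\ge\sqrt d$ has $\Pr(C_n=\infty)\ge(1-5\sqrt d\,V_\delta)^n$.
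\item[(ii)] Every sampling-based planner with $n$ proposals finds a feasible path with probability at most $120\sqrt d\,V_\delta\,n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $l=\lfloor1/(10\delta)\rfloor\ge1/(20\delta)$. For $1\le j\le l$, wall $j$ is the open slab $|x_1-(8j-3)\delta|<3\delta$. Put
\[
\psi_j(x_1)=\max\{0,\,3\delta-|x_1-(8j-3)\delta|\}.
\]
Draw the vectors $z_j=(z_{j,2},\dots,z_{j,d})$ independently and uniformly from $[2\delta,1-5\delta]^{d-1}$. Tunnel $j$ consists of the points in the closure of wall $j$ with
\[
\tfrac12(x_2-z_{j,2}-\psi_j(x_1))^2+\sum_{r\ge3}(x_r-z_{j,r})^2\le\delta^2 .
\]
The free space is the union of the tunnels and the part of $\X$ outside the walls. The start and the goal have first coordinates $\delta$ and $(8l+1)\delta$, and all their other coordinates are $1/2$.

Since $\psi_j$ is $1$-Lipschitz, the curve
\[
x_1\mapsto(x_1,\,z_{j,2}+\psi_j(x_1),\,z_{j,3},\dots,z_{j,d})
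\]
is $\delta$-clear for $(8j-7)\delta\le x_1\le(8j+1)\delta$. Joining these curves, the start and the goal by segments of constant $x_1$ verifies Assumption~\ref{as:clear}.

No free segment crosses a wall. Such a segment would have $x_2-z_{j,2}\le\sqrt2\delta$ on both faces, and $x_2-z_{j,2}\ge(3-\sqrt2)\delta>\sqrt2\delta$ halfway between them. Until a proposal lands in tunnel $j$ inside wall $j$, no edge or successful rollout therefore meets that wall. Until then, the planner has no solution, and its observations do not depend on $z_j$. A tunnel has volume $6\sqrt2\,\omega_{d-1}\delta^d\le5\sqrt d\,V_\delta$, which proves (i).

The density of $z_j$ is $(1-7\delta)^{-(d-1)}\le2$. So a fixed point lies in tunnel $j$ with probability at most
\[
2\sqrt2\,\omega_{d-1}\delta^{d-1}\le\sqrt{2d}\,V_\delta/\delta=:\rho_0 .
\]
Let $N_j$ count the proposals in wall $j$ up to and including the first one in its tunnel, with $N_j=\infty$ if there is none. Condition on the planner's randomness and on the other tunnels. The proposals then follow a fixed sequence until the first hit, so $\Pr(N_j\le x)\le x\rho_0$. Success requires $\sum_jN_j\le n$, and hence $N_j\le2n/l$ for at least $l/2$ walls. The expected number of such walls is at most $2n\rho_0$. By Markov's inequality, success has probability at most $4n\rho_0/l\le80\sqrt{2d}\,V_\delta n$. This proves (ii).
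\end{proof}

By (i), the exponent in Theorem~\ref{thm:main} cannot be raised by more than a factor $O(d^2)$. By (ii) and Corollary~\ref{cor:det}(i), attaining the length $c_\delta$ takes the same worst-case number of nodes as finding any feasible path, up to a polynomial in $d$.

\subsubsection{POMDP}
Dam et al.~\cite{dam} sketch a proof that a feasible path is found when the sensing range is limited. For the planner of Section~\ref{sec:po}, Corollary~\ref{cor:det} also controls the length, and no sensing range is needed.

\begin{assumption}\label{as:contact}
The robot knows $\delta$, detects when its motion is blocked, and can retrace its motion.
\end{assumption}

\begin{theorem}\label{thm:pomdp}
Under Assumptions~\ref{as:clear} and~\ref{as:contact}, run the planner of Section~\ref{sec:po} on $S_{\delta/3}$. Every episode reaches the goal. In all but at most $\binom{|S_{\delta/3}|+2}2$ episodes, the robot is never blocked and travels a distance of at most $c_\delta$.
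\end{theorem}
\begin{proof}
Only blocked segments are deleted, so the polygon of Corollary~\ref{cor:det}(ii) always remains available. The current node is joined to $\xs$ by segments already traversed, so a presumed-free path to the goal always exists. Each contact deletes one of at most $\binom{|S_{\delta/3}|+2}2$ segments. This bounds the number of contacts over all episodes, so every episode ends at the goal. An episode without contact follows a shortest presumed-free path from $\xs$, which is no longer than the polygon.
\end{proof}

\section{Conclusions}
With straight shortcuts and a fixed share of uniform exploration, Monte-Carlo path planning matches the length of the best $\delta$-clear path with exponentially small failure probability. The exponent is within a factor $O(d^2)$ of the worst-case exponent for feasibility.

The results are theoretical, and they concern holonomic robots with Euclidean cost. They count simulations and nodes. A run with $n$ nodes may test on the order of $n^2$ long edges, each with its rollouts, whereas the roadmaps of~\cite{tsao,dayan,panasoff} use only edges of length $O(\delta)$. Reducing the number of these tests, closing the $O(d^2)$ gap, and treating differential constraints remain open.

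\end{document}
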